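# MINIMAX ESTIMATION OF THE CONDITIONAL DENSITY UNDER AN ARBITRARY NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the conditional density of $Y$ given $X$ when the sample is observed through a known noise mechanism on which nothing is assumed. For every bounded convex class, we bound the minimax integrated risk from below and from above in terms of a single sequence, made of entropy numbers of Kullback–Leibler neighbourhoods. For the usual regularity classes, compactly supported or not, the two bounds differ by a factor of order at most $\log^3 n$, and one logarithm cannot be avoided in general. Thus Fano's method always finds the minimax exponent, even when the loss is unrelated to the statistical distance. The same holds for any norm, with a factor $n^{o(1)}$. On Laguerre and Hermite regularity classes, we also prove that a linear estimator is minimax up to a factor $\log n$, whatever the noise on the response.

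**Key words and phrases.** Conditional density. Convex models. Deconvolution. Entropy numbers. Fano's inequality. Hermite basis. Laguerre basis.

**AMS 2020 Classification.** 62G07, 62C20, 62B10.

## 1. Introduction

This paper is about the best accuracy with which the conditional density $\pi(x,y)$ of $Y$ given $X=x$ can be recovered from noisy data. Comte and Lacour (2023) consider observations $(X_i,Y_i+\varepsilon_i)_{1\le i\le n}$ on non compact domains. They build Laguerre and Hermite estimators and bound their risk, provided that the Laplace or Fourier transform of the noise does not vanish and decays regularly. Their lower bound concerns the case without noise.

This leaves open what the optimal rate is in the presence of noise, and what determines it when these transforms are irregular or the noise is not additive. We give an answer which is valid for every noise.

### 1.1. Bibliographical elements on noisy data and minimax theory

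Since Fan (1991), optimal deconvolution rates have been obtained for one family of noises at a time, by constructing an estimator and then a matching set of hypotheses. See Lepski and Willer (2019) for anisotropic classes. For certain characteristic functions with zeros, see Belomestny and Goldenshluger (2021) and Goldenshluger and Kim (2021). Ioannides (1999) gives upper bounds when both $X$ and $Y$ are noisy.

General principles are available in two situations.

- When the loss is comparable to the Hellinger distance between the laws of the observations, the rate is given by metric entropy: see Le Cam (1973), Birgé (1983), Yang and Barron (1999) and Shrotriya and Neykov (2022).
- When one linear functional is estimated over a convex class, the rate is given by a modulus of continuity: see Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019).

The integrated risk of an inverse problem fits neither. The loss and the statistical distance are not comparable, and two hypotheses do not suffice for the lower bound.

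The closest results we know are the following. Juditsky and Nemirovski (2018) treat an arbitrary linear operator observed in Gaussian noise, when the class is an intersection of ellipsoids or a related set. Chen et al. (2024) give bounds for general convex models, with a polynomial gap between them.

### 1.2. One formula for every noise

Fix $\pi_0$ in the class, and consider the conditional densities which cannot be distinguished from $\pi_0$ with more than $k$ units of Kullback–Leibler information in $n$ observations. Cover this set with $2^{k-1}$ balls *for the loss*, of smallest possible radius. Let $\Omega_n$ be the supremum of this radius over $\pi_0$ and over $k=1,2,4,\dots$

By Fano's inequality, the minimax risk $\mathcal R_n$ is at least of order $\Omega_n^2$. Our main result is the converse. For every convex class with polynomial entropy and every noise,
$$c\,\Omega_n^2\le \mathcal R_n\le C\,\Omega_n^2\log^3 n. \tag{1}$$
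The constants do not depend on the noise. The bound also holds for Sobolev balls on the whole line, which are not totally bounded, and every additive noise. To our knowledge, no such converse was known for a loss unrelated to the statistical distance.

### 1.3. About the method

Draw $\pi$ from a prior, and suppose that the statistician receives a long hint which describes $\pi$ accurately. A sample cannot carry more information on this hint than its entropy. Hence, at some time, the next observation is almost uninformative about it.

At that time, the posterior means associated with the various hints are close in Kullback–Leibler divergence. By convexity they belong to the class, so they can be covered with few balls. The index of a ball is a new hint, half as long and almost as accurate. After about $\log n$ such steps, the hint can be dropped.

The use of the chain rule to find a good time is familiar from the pinning lemma (Montanari, 2008). Its combination with posterior averaging and minimax duality comes from the bandit literature (Russo and Van Roy, 2016; Lattimore and Szepesvári, 2019). The new ingredient is the repeated compression of the hint.

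### 1.4. Back to the Laguerre and Hermite bases

The proof of (1) does not exhibit an estimator. On Laguerre and Hermite regularity classes, we show that it is enough to keep the linear form of the estimators of Comte and Lacour, and to choose their deconvolution functions by convex optimization. The proof adapts the duality argument of Juditsky and Nemirovski (2018). Here the densities must remain nonnegative and the variance depends on the unknown density. Both difficulties are handled through the positivity of the Mehler and Hille–Hardy kernels.

### 1.5. Content of the paper

Section 2 describes the model. The general results are in Section 3, and the Laguerre and Hermite cases in Section 4. Section 5 lists what remains open. Proofs are gathered in Section 6, and the Appendix states the classical tools that we use.

## 2. Model and assumptions

### 2.1. Observations and risk

The pairs $(X_i,Y_i)$ are i.i.d. in $\mathbb R^d\times\mathbb R$. The law $P_X$ of the covariate is fixed and arbitrary. We observe $O_1,\dots,O_n$, where the $O_i$ are drawn independently from a known Markov kernel $K(X_i,Y_i;\cdot)$, which we call the noise. This includes $O=(X,Y+\varepsilon)$ for any law of $\varepsilon$, noise on both variables, multiplicative noise, rounding and censoring. Ordinary density estimation corresponds to a constant $X$.

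We denote by $P_\pi$ the law of $O_1$. The map $\pi\mapsto P_\pi$ is affine. All the $P_\pi$ are dominated by the law obtained when $\pi(x,\cdot)$ is the standard Gaussian density.

Unless otherwise stated, $\|u\|^2=\mathbb E\int u^2(X,y)\,dy$. For a class $\mathcal F$ of conditional densities, we set
$$\mathcal R_n=\inf_{\hat\pi}\sup_{\pi\in\mathcal F}\mathbb E_\pi\|\hat\pi-\pi\|^2 .$$
The estimators may depend on $\mathcal F$, $K$ and $P_X$.

**Assumption A1.** *The class $\mathcal F$ is convex and bounded for $\|\cdot\|$.*

### 2.2. The entropy modulus

For a set $S$ and an integer $k\ge1$, let $e_k(S)$ be the infimum of the $r>0$ such that $S$ is covered by $2^{k-1}$ closed balls of radius $r$ for $\|\cdot\|$. We write $\mathrm{KL}(P,Q)=\int\log(dP/dQ)\,dP$.

**Definition 1.** *Let $B(\pi_0,\delta)=\{\pi\in\mathcal F:\mathrm{KL}(P_\pi,P_{\pi_0})\le\delta\}$. We set*
$$\omega(k,\delta)=\sup_{\pi_0\in\mathcal F}e_k\big(B(\pi_0,\delta)\big),\qquad \omega_j=\omega(2^j,2^j/n),\qquad \Omega_n=\sup_{j\ge0}\omega_j .$$

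The function $\omega$ involves only the law of one observation. If $\lambda\ge1$ and $\pi\in B(\pi_0,\lambda\delta)$, the convexity of $\mathcal F$ and of KL shows that $\pi_0+(\pi-\pi_0)/\lambda$ belongs to $B(\pi_0,\delta)$. Hence
$$\omega(k,\lambda\delta)\le\lambda\,\omega(k,\delta)\qquad\text{for all }\lambda\ge1. \tag{2}$$

To handle classes which are not totally bounded, we also define
$$\eta_{n,J}^2=\inf_{\mathcal L}\sup_{\pi\in\mathcal F}\mathbb E_\pi\min_{u\in\mathcal L}\|u-\pi\|^2 ,$$
where $\mathcal L$ is a list of $2^{2^J}$ estimators computed from the first $\lfloor n/15\rfloor$ observations. Deterministic lists give $\eta_{n,J}\le e_{2^J}(\mathcal F)$.

## 3. Minimax risk for an arbitrary noise

### 3.1. Main result

**Theorem 1.** *There are numerical constants $c,C>0$ such that, under Assumption* **A1**, *for every noise, every design and every $n\ge1$,*
$$c\,\sup_{j\ge0}\omega_j^2\ \le\ \mathcal R_n\ \le\ C\Big(\sum_{j\ge0}\omega_j^{2/3}\Big)^3. \tag{3}$$
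*Moreover, for every integer $J\ge1$,*
$$\mathcal R_n\le C\big(J^3\,\Omega_n^2+\eta_{n,J}^2\big). \tag{4}$$
*The same holds for the estimation of $T\pi$, where $T$ is any linear map into a separable Hilbert space $\mathbb H$ and $\|u\|$ stands for $\|Tu\|_{\mathbb H}$.*

The proof only uses that the model is affine and dominated. It therefore applies to any dominated convex family of distributions.

The two sides of (3) have the same order whenever $\omega_j$ decreases geometrically on each side of its maximum. Here are two illustrations.

- If $T$ is a linear functional, then $\omega(k,\delta)\le2^{1-k}\omega(1,\delta)$. By (2) and (3), $\mathcal R_n\asymp\omega^2(1,1/n)$. This is the theorem of Donoho and Liu, in the nonasymptotic form of Polyanskiy and Wu.
- Suppose that $e_k(\mathcal F)\lesssim k^{-s}$ and $\omega(1,\delta)\lesssim\delta^{s/(2s+2\alpha)}$, as for $s$-smooth densities on an interval and an ordinary smooth noise of order $\alpha$. Then $\omega_j\lesssim\min\{2^{-js},(2^j/n)^{s/(2s+2\alpha)}\}$, and (3) gives Fan's rate $n^{-2s/(2s+2\alpha+1)}$ with no logarithm.

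### 3.2. Regularity classes with compact or non compact support

**Assumption A2.** *There exist $b,C_0>0$ such that $e_k(\mathcal F)\le C_0k^{-b}$ for all $k\ge1$.*

This assumption does not involve the noise. It holds for the usual smoothness classes on a compact set, with or without convex shape constraints. It also holds for the non compactly supported classes of Section 4.

**Corollary 1.** *Inequality (1) holds for all $n\ge2$ in each of the following cases.*

*(i) Assumptions* **A1** *and* **A2** *hold, and the noise is arbitrary. The constant $C$ depends only on $b$, $C_0$ and the diameter of $\mathcal F$.*

*(ii) There is no covariate, $\mathcal F$ is the set of all densities in a ball of radius $L$ of the Sobolev space $H^s(\mathbb R)$, $s>0$, and $O=Y+\varepsilon$, where $\varepsilon$ is independent of $Y$ and has an arbitrary law. The constant $C$ depends only on $s$, $L$ and any $r$ such that $\mathbb P(|\varepsilon|\le r)\ge1/2$.*

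In particular, priors which require the comparison of mixtures of product measures can never improve the exponent of a lower bound in these problems. Conversely, an upper bound follows from a covering argument alone, with no inversion formula.

### 3.3. A logarithm cannot be avoided

**Proposition 1.** *Let $\mathcal F$ be the set of densities on $[0,1]$ with values in $[1/2,3/2]$, observed directly. Let $\|u\|^2=\sum_{l\ge1}a_l^2(u)/l$, where the $a_l(u)$ are the trigonometric coefficients of $u$. Then* **A1** *and* **A2** *hold, $\Omega_n^2\le C/n$ and $\mathcal R_n\ge c\log(n)/n$.*

### 3.4. Other losses

The next result covers for instance the $\mathbb L^1$, uniform and Wasserstein-1 losses.

**Theorem 2.** *Let $\|\cdot\|$ be any seminorm for which* **A1** *and* **A2** *hold, and define $\Omega_n$ with this seminorm. For every noise and all $n\ge2$,*
$$\frac{\Omega_n}{160}\le\inf_{\hat\pi}\sup_{\pi\in\mathcal F}\mathbb E_\pi\|\hat\pi-\pi\|\le\Omega_n\exp\big(C\sqrt{\log n}\big),$$
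*where $C$ depends only on $b$, $C_0$ and the diameter of $\mathcal F$.*

## 4. Laguerre and Hermite cases

### 4.1. Regularity classes

Let $(\varphi_k)_{k\ge0}$ be the orthonormal Laguerre basis on $\mathbb R_+$, Hermite basis on $\mathbb R$, or trigonometric basis on $[0,1]$. Let $S_M$ be the span of its first $M$ elements. For $s>1$, we set
$$|u|_s^2=\sum_{k\ge0}\lambda_k\langle u,\varphi_k\rangle^2,$$
with $\lambda_k=(k+1)^s$ in the Laguerre and Hermite cases, and $\lambda_k=(k+1)^{2s}$ in the trigonometric case. Let $\mathcal G$ be the set of densities $g$ such that $|g|_s\le L$.

Let $\beta>0$ and $r=\lceil\beta\rceil-1$. In this section, $\mathcal F$ is the set of conditional densities such that:

- $\pi(x,\cdot)\in\mathcal G$ for all $x\in\mathbb R$;
- the $\mathbb L^2$-valued map $x\mapsto\pi(x,\cdot)$ has $r$ derivatives, the last one being $(\beta-r)$-Hölder with constant $L$.

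**Assumption A3.** *We observe $O=(X,Z)$, where $Z$ is drawn from an arbitrary Markov kernel $K(Y;\cdot)$. The covariate is real, its density is bounded away from zero on some interval, and $\mathbb E|X|^{2\beta\gamma}<\infty$ for some $\gamma>1$.*

### 4.2. Definition of the estimator

For an integrable function $u$, let $Ku=\int K(y;\cdot)u(y)\,dy$. For $N\ge1$, we set
$$\rho(N)=\inf_V\Big\{\sup_{g\in\mathcal G}\Big\|g-\int V\,dKg\Big\|_2^2+\frac1N\sup_{g\in\mathcal G}\int\|V\|_2^2\,dKg\Big\}, \tag{5}$$
where $V$ ranges over bounded measurable functions of $z$ with values in $\mathbb L^2(dy)$. This is a convex minimization problem.

Let $F_m$ be the space of piecewise polynomials of dimension $O(m)$ given in Lemma 2 below, and let $(\xi_l)$ be an orthonormal basis of $F_m$ in $\mathbb L^2(P_X)$. Choose $V$ attaining $\rho(n/m)$ up to a factor 2, and set
$$\hat\pi_m(x,\cdot)=\frac1n\sum_{i=1}^n\sum_l\xi_l(x)\xi_l(X_i)V(Z_i). \tag{6}$$

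### 4.3. Upper and lower bounds

**Theorem 3.** *Assume* **A3** *and $L\ge L_0$, where $L_0$ depends only on the basis and on $s$. Let*
$$r_n=\min_{1\le m\le n}\{m^{-2\beta}+\rho(n/m)\},$$
*and let $m^\star$ attain the minimum. Then, for all $n\ge2$,*
$$c\,\frac{r_n}{\log n}\le\mathcal R_n\le\sup_{\pi\in\mathcal F}\mathbb E_\pi\|\hat\pi_{m^\star}-\pi\|^2\le C\,r_n .$$
*In the trigonometric case, the factor $\log n$ can be removed. The constants do not depend on the noise.*

**Remark.** If the projection in (6) is replaced by least squares on $F_m$, the estimator no longer uses $P_X$ and has the form studied by Comte and Lacour. The upper bound then holds in their empirical norm, by the same proof, since the hat matrix is an orthogonal projection with trace at most $\dim F_m$.

## 5. Concluding remarks

For a convex class and a known noise, the minimax exponent is determined by the entropy of Kullback–Leibler neighbourhoods, measured with the loss. This entropy still has to be evaluated in each particular problem.

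Several points are not settled here. The best power of the logarithm in (1), over all Hilbertian losses, lies between 1 and 3, and we do not know its value. We do not know whether the factor in Theorem 2 can be made polylogarithmic, nor whether the logarithm in Theorem 3 is needed. The upper bounds of Section 3 are not constructive and use the law of the design. Lastly, we have not addressed adaptation to the regularity.

## 6. Proofs

The constants $c,C$ may change from line to line. Entropies $H$ and mutual informations $I$ are computed with natural logarithms.

### 6.1. Proof of the lower bounds in Theorems 1 and 2

Let $k\ge1$ and $0<r<\omega(k,k/(8n))$. Some ball $B(\pi_0,k/(8n))$ cannot be covered by $2^{k-1}$ balls of radius $r$. It therefore contains $M=2^{k-1}+1$ points at mutual distances larger than $r$.

Draw one of these points uniformly. Its mutual information with the sample is at most the average of the $n\,\mathrm{KL}(P_\pi,P_{\pi_0})$, hence at most $k/8\le\frac14\log M$. By Fano's inequality, the average error probability $p$ of any test satisfies
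$$h_2(p)+p\log M\ge\tfrac34\log M,$$
where $h_2$ is the binary entropy. As $h_2(0.1)<0.65\log2$, this forces $p>1/10$.

Applying this to the test which selects the point nearest to $\hat\pi$, we get $\sup_\pi\mathbb E_\pi\|\hat\pi-\pi\|\ge r/20$. By (2), this risk is at least $\Omega_n/160$. Jensen's inequality gives the left side of (3). □

### 6.2. The compression lemma

Let $\mu$ be a prior with finite support in $\mathcal F$, and let $\Pi\sim\mu$. Given $\Pi$, let $O_1,O_2,\dots$ be an infinite i.i.d. sequence with law $P_\Pi$. Set $\mathcal D_t=\sigma(O_1,\dots,O_t)$.

A *hint at time $t$* is a discrete random variable $A$ which is a measurable function of $(\Pi,O_1,\dots,O_t)$. Its *size* is $H(A\mid\mathcal D_t)$. In the next lemma, $\|\cdot\|$ is any seminorm.

**Lemma 1.** *Let $h,N>0$, and let $A$ be a hint at time $t$ of size at most $h$. There is a deterministic integer $t'\in[t,t+N]$ such that $\bar\Pi=\mathbb E[\Pi\mid A,\mathcal D_{t'}]$ and $\hat\Pi=\mathbb E[\Pi\mid\mathcal D_{t'}]$ have the following properties.*

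*(i) $\mathbb E\|\bar\Pi-\hat\Pi\|\le4\,\omega(1,h/N)$.*

*(ii) For every integer $k\ge1$, there is a hint $A'$ at time $t'$ of size at most $3k$, which is a function of $(A,O_1,\dots,O_{t'})$, and there is a random integer $\ell\ge0$ with $\mathbb E2^\ell\le2$, such that*
$$\big\|\bar\Pi-\mathbb E[\Pi\mid A',\mathcal D_{t'}]\big\|\le2\,\omega\big(2^\ell k,\,2^{\ell+1}h/N\big)\quad\text{a.s.}$$

*Proof.* By the chain rule,
$$\sum_{t'=t}^{t+\lfloor N\rfloor}I(A;O_{t'+1}\mid\mathcal D_{t'})\le H(A\mid\mathcal D_t)\le h .$$
The sum has more than $N$ terms. We choose $t'$ whose term is at most $h/N$.

Given $\Pi$, the variable $O_{t'+1}$ is independent of $(A,\mathcal D_{t'})$. Since $\pi\mapsto P_\pi$ is affine, its conditional law is $P_{\bar\Pi}$ given $(A,\mathcal D_{t'})$, and $P_{\hat\Pi}$ given $\mathcal D_{t'}$. Thus $D=\mathrm{KL}(P_{\bar\Pi},P_{\hat\Pi})$ satisfies
$$\mathbb ED=I(A;O_{t'+1}\mid\mathcal D_{t'})\le h/N .$$
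By convexity, $\bar\Pi$ and $\hat\Pi$ belong to $\mathcal F$.

(i) Both points lie in $B(\hat\Pi,D+h/N)$. By (2), $\|\bar\Pi-\hat\Pi\|\le2(1+ND/h)\,\omega(1,h/N)$. We take expectations.

(ii) Let $\delta=2h/N$, and define the level $\ell=\min\{i\ge0:D\le2^i\delta\}$. Then $2^\ell\le1+2D/\delta$, so that $\mathbb E2^\ell\le2$.

Fix the values of $O_1,\dots,O_{t'}$. Then $\hat\Pi$ is fixed, and $\bar\Pi$ has finitely many possible values. Those of level $i$ lie in $B(\hat\Pi,2^i\delta)$. They can therefore be split into at most $2^{2^ik-1}$ groups, each of diameter at most $2\omega(2^ik,2^i\delta)$.

Such a grouping corresponds to a partition of the support of $\mu$. There are finitely many partitions, so the diameter bound is attained even though $e_k$ is an infimum. For the same reason, taking the first admissible partition in a fixed enumeration makes the grouping measurable in the data.

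Let $A'$ consist of $\ell$ and the number of the group of $\bar\Pi$ within its level. Then $\mathbb E[\Pi\mid A',\mathcal D_{t'}]=\mathbb E[\bar\Pi\mid A',\mathcal D_{t'}]$ lies in the convex hull of this group, which gives the bound on the distance.

Finally, give weight $2^{-i-1}2^{1-2^ik}$ to each possible value of $A'$ of level $i$. These weights sum to at most 1. As entropy is bounded by cross-entropy, and $\ell\le2^\ell-1$,
$$H(A'\mid\mathcal D_{t'})\le\log(2)\,\mathbb E(\ell+2^\ell k)\le\log(2)(1+2k)\le3k.\qquad\square$$

### 6.3. Proof of the upper bounds in Theorem 1

*Step 1: Bayes risk.* We keep the notation of Section 6.2. Call $\mathbb E\|\Pi-\mathbb E[\Pi\mid A,\mathcal D_t]\|^2$ the *error* of a hint $A$ at time $t$. Suppose that, for some $J\ge1$, we have a hint at a time $t\le n/15$, of size at most $3\cdot2^J$ and error at most $\eta^2$. Set
$$v_j^2=\sum_{i\ge0}2^{-i}\omega_{i+j}^2,\qquad \Sigma_J=\sum_{j=0}^{J-1}v_j^{2/3},$$
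and let $p_0,\dots,p_{J-1}$ be positive numbers with sum 1.

For $j=J-1,\dots,0$ in turn, apply Lemma 1(ii) to the current hint, with
$$k=2^j,\qquad h=6k,\qquad N=p_jn/15.$$
The new hint has size at most $3\cdot2^j$, which is what the next step requires. Since $A'$ is a function of $A$ and the data, Pythagoras' theorem shows that its error is
$$\mathbb E\|\Pi-\bar\Pi\|^2+\mathbb E\big\|\bar\Pi-\mathbb E[\Pi\mid A',\mathcal D_{t'}]\big\|^2 .$$
The first term is at most the previous error, because $t'\ge t$. By (2), the norm in the second term is at most $360\,\omega_{j+\ell}/p_j$. As $\mathbb P(\ell=i)\le2^{1-i}$, the second term is at most $Cv_j^2/p_j^2$.

We end with a hint at a time at most $2n/15$, of size at most 3 and error at most $\eta^2+C\sum_jv_j^2/p_j^2$. Apply Lemma 1(i) with $h=3$ and $N=n/15$. The resulting $\hat\Pi$ is a function of the first $\lfloor n/5\rfloor$ observations only, and
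$$\mathbb E\|\Pi-\hat\Pi\|\le\Big(\eta^2+C\sum_{j<J}v_j^2/p_j^2\Big)^{1/2}+180\,\omega_0 .$$
The infimum of $\sum_jv_j^2/p_j^2$ over the weights is $\Sigma_J^3$; it is approached with $p_j$ proportional to $v_j^{2/3}$. Moreover $\omega_0\le v_0\le\Sigma_J^{3/2}$. So the Bayes risk for the loss $\|\cdot\|$, with $\lfloor n/5\rfloor$ observations, is at most
$$\eta+C\,\Sigma_J^{3/2}. \tag{7}$$

*Step 2: the first hint.* For (3), we take $A=\Pi$ at time 0, with $J$ large enough. Then $\eta=0$. By subadditivity of $x\mapsto x^{1/3}$,
$$\Sigma_J\le\sum_{j\ge0}\sum_{i\ge0}2^{-i/3}\omega_{i+j}^{2/3}\le5\sum_{j\ge0}\omega_j^{2/3}.$$

For (4), we take a nearly optimal list in the definition of $\eta_{n,J}$, and let $A$ be the index of its element nearest to $\Pi$. Then $\eta$ is arbitrarily close to $\eta_{n,J}$, and $\Sigma_J^3\le2J^3\Omega_n^2$.

In both cases, (7) is bounded by a number $R$ which does not depend on $\mu$.

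*Step 3: minimax risk.* Let $\nu$ be a probability dominating the model. Consider the estimators based on $\lfloor n/5\rfloor$ observations which take their values in a fixed closed ball containing $\mathcal F$. They form a weakly compact convex subset of $\mathbb L^2(\nu^{\otimes\lfloor n/5\rfloor};\mathbb H)$.

On this set, $\hat\pi\mapsto\mathbb E_\pi\|\hat\pi-\pi\|$ is convex. It is strongly continuous by dominated convergence, hence weakly lower semicontinuous. Lemma 5, applied with the convex set of finitely supported priors, gives an estimator such that $\sup_\pi\mathbb E_\pi\|\hat\pi-\pi\|\le R$.

*Step 4: squared loss.* We use the median device of Nemirovski and Yudin (1983). Compute this estimator on five disjoint subsamples. Among the five results, let $\tilde\pi$ be the centre of the smallest ball which is centred at one of them and contains three of them.

Suppose that three results are within distance $x$ of $\pi$. Then this ball has radius at most $2x$ and contains one of these three, so $\|\tilde\pi-\pi\|\le3x$. Markov's inequality and independence give
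$$\mathbb P_\pi(\|\tilde\pi-\pi\|>3x)\le10(R/x)^3 .$$
Integrating, we obtain $\mathbb E_\pi\|\tilde\pi-\pi\|^2\le CR^2$. This proves (3) and (4). □

### 6.4. Proof of Corollary 1

(i) Any $\pi,\pi'\in\mathcal F$ both belong to $B((\pi+\pi')/2,1)$. With (2), this gives
$$\Omega_n\ge\omega(1,1)/n\ge\operatorname{diam}(\mathcal F)/(2n). \tag{8}$$
We may assume that the diameter is positive. Take the smallest $J\ge1$ such that $2^J\ge n^{1/b}$. Then $\eta_{n,J}\le C_0/n\le C\Omega_n$, and (4) gives the result.

(ii) Let $N=\lfloor n/15\rfloor$, $T=\lceil n^{1/(2s+1)}\rceil$ and $I_j=[j,j+1]$. Let $S$ be the union of the intervals $I_j$ which lie within distance $r+1$ of one of $O_1,\dots,O_N$. It consists of at most $Cn$ intervals.

For $g\in\mathcal F$, set $q_j=\int_{j-1}^{j+2}g$, so that $\sum_jq_j=3$. Then
$$\mathbb P(I_j\not\subset S)\le(1-q_j/2)^N\le\frac{2}{(N+1)q_j}.$$
Let $k_T=Tk(T\cdot)$, where $k$ is a bounded kernel of order $\lceil s\rceil$ supported by $[-1,1]$. We have $\|g-g\star k_T\|_2\le CT^{-s}$. By Young's inequality, $\int_{I_j}(g\star k_T)^2\le CTq_j^2$. Therefore
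$$\mathbb E\|g\mathbf 1_{S^c}\|_2^2\le C\Big(T^{-2s}+\frac{T}{N+1}\Big)\le CT^{-2s}.$$

On each unit interval, the Sobolev ball has an $\mathbb L^2$-net of radius $1/n$ with at most $\exp(Cn^{1/s})$ elements. Take the product of these nets over the intervals of $S$, extended by zero. This list shows that $\eta_{n,J}\le CT^{-s}$ for some $J\le C\log n$.

It remains to check that $\Omega_n\ge cT^{-s}$. By (8), we may assume that $n$ is large. Take a smooth positive density $g_0$ of Sobolev norm at most $L/2$. Add to it $T$ disjoint smooth bumps of integral zero, width $1/T$ and height $\pm cT^{-s}$. The Varshamov–Gilbert lemma (Tsybakov, 2009, Lemma 2.9) gives $2^{cT}$ such densities in $\mathcal F$, at mutual distances at least $cT^{-s}$.

Their divergences to $g_0$ are at most $CT^{-2s}\le CT/n$, and the noise can only decrease them. Taking $k=2^j$ equal to a small multiple of $T$ and using (2), we get $\Omega_n\ge cT^{-s}$. We conclude with (4). □

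### 6.5. Proof of Proposition 1

Apply Lemma 7 with $\sigma_l=l^{-1/2}$. Since $(m!)^{-1/(2m)}\le\sqrt{e/m}$, the unit ball of $\mathbb L^2$ satisfies $e_k\le Ck^{-1/2}$ for $\|\cdot\|$. This gives **A2**.

For $g,g'\in\mathcal F$, we have $\mathrm{KL}(g,g')\ge\int(\sqrt g-\sqrt{g'})^2\ge\|g-g'\|_2^2/6$. Hence $\omega(k,k/n)\le C\sqrt{k/n}\,k^{-1/2}=C/\sqrt n$.

On the other hand, the densities $1+(3\sqrt n)^{-1}\sum_{1\le l\le\sqrt n}\theta_l\varphi_l$, with $\theta_l=\pm1$, belong to $\mathcal F$. Two of them which differ by one sign have divergence at most $1/n$. Under the uniform prior on the signs, Assouad's argument shows that each coefficient is estimated with mean squared error at least $c/n$. Thus $\mathcal R_n\ge(c/n)\sum_{l\le\sqrt n}1/l$. □

### 6.6. Proof of Theorem 2

Let $q\ge1$ be the smallest integer such that $2^{q^2}\ge n^{1/b}$, so that $q\le C\sqrt{\log n}$. By **A2**, the class has a net of radius $\eta=2C_0/n$ with at most $2^{2^{q^2}}$ points.

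Fix a finitely supported prior. We now attach to each hint a guess $G$, which is a function of the hint and the data, and we follow $\mathbb E\|\Pi-G\|$. The first hint and the first guess are the point of the net nearest to $\Pi$.

For $l=q-1,\dots,0$, apply Lemma 1(ii) with
$$k=2^{ql},\qquad h=3\cdot2^qk,\qquad N=n/(2q).$$
Take $G'=\mathbb E[\Pi\mid A',\mathcal D_{t'}]$ as the new guess. Jensen's inequality gives $\mathbb E\|\bar\Pi-G\|\le\mathbb E\|\Pi-G\|$, and so $\mathbb E\|\Pi-\bar\Pi\|\le2\mathbb E\|\Pi-G\|$. With (2), we obtain
$$\mathbb E\|\Pi-G'\|\le2\,\mathbb E\|\Pi-G\|+24\,q\,2^q\,\Omega_n .$$
After these $q$ steps, apply Lemma 1(i) with $h=3$ and $N=n/2$. This gives an estimator based on $n$ observations, with Bayes risk at most $C(2^q\eta+q4^q\Omega_n)$.

Replacing it by the nearest point of the net only changes $C$. We can then argue as in Step 3 of Section 6.3, with estimators valued in the convex hull of the net, which is compact and finite dimensional. The same bound therefore holds for the minimax risk. We conclude with (8). □

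### 6.7. Proof of Theorem 3

Let $P_M$ be the orthogonal projection on $S_M$, and let $g_0=\varphi_0/\int\varphi_0$, which is a density. For functions $u_1,\dots,u_d$ and $\theta\in\mathbb R^d$, we write $u_\theta=\sum_i\theta_iu_i$.

#### 6.7.1. Approximation and upper bound

**Lemma 2.** *(i) For $p\in\{1,2,\infty\}$, $\|u\|_p\le C|u|_s$ and $\|u-P_Mu\|_p\le CM^{(1-s)/2}|u|_s$.*

*(ii) There is a space $F_m$ of piecewise polynomials, of dimension at most $Cm$, such that every $\pi\in\mathcal F$ is within distance $Cm^{-\beta}$ of $F_m\otimes\mathbb L^2(dy)$.*

*Proof.* (i) Let $u\in S_M$. The basis functions are bounded by $\sqrt2$, so $\|u\|_\infty\le\sqrt{2M}\|u\|_2$. The three-term recurrence gives $\|yu\|_2\le CM\|u\|_2$, which is obvious in the trigonometric case. Splitting the integral at $|y|=M$, we get $\|u\|_1\le C\sqrt M\|u\|_2$. For a general $u$, we sum these bounds over dyadic blocks of coefficients.

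(ii) For each $j\ge0$ such that $m_j=\lfloor m2^{-j(\gamma-1)}\rfloor\ge1$, cut each half of the set $\{2^j-1\le|x|<2^{j+1}-1\}$ into $m_j$ equal intervals. There are at most $Cm$ intervals in total. Let $F_m$ consist of the functions which are polynomials of degree at most $r$ on each interval and vanish elsewhere.

The interval containing $x$ has length at most $2(1+|x|)^\gamma/m$. If $x$ is in no interval, then $(1+|x|)^\gamma\ge m$. Using Taylor's formula in the first case and $\|\pi(x,\cdot)\|_2\le L$ in the second, we approximate $\pi(x,\cdot)$ in $\mathbb L^2(dy)$ with error at most $Cm^{-\beta}(1+|x|)^{\beta\gamma}$. We square, integrate and use **A3**. □

It follows that $\mathcal G$ is compact in $\mathbb L^1$. It also follows, by covering a ball of $F_m\otimes S_m$, that $\mathcal F$ satisfies **A2**.

The mean of $\hat\pi_m$ is the projection of $x\mapsto\int V\,dK\pi(x,\cdot)$ on $F_m\otimes\mathbb L^2(dy)$. Its squared bias is thus at most $Cm^{-2\beta}$ plus the first supremum in (5). Its variance is at most
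$$\frac1n\,\mathbb E\Big[\sum_l\xi_l^2(X)\|V(Z)\|_2^2\Big]\le\frac{Cm}{n}\sup_{g\in\mathcal G}\int\|V\|_2^2\,dKg .$$
This proves the upper bound.

#### 6.7.2. A common majorant

**Lemma 3.** *Let $M\ge2$ and $u_1,\dots,u_d\in S_M$, with $\sum_i|u_i|_s^2\le1$. There is a function $w$ such that $(\sum_iu_i^2)^{1/2}\le w$ and $|w|_s\le C$. In the Laguerre and Hermite cases, for a standard Gaussian vector $\theta$,*
$$\mathbb E\sup_y|u_\theta(y)|/w(y)\le C\sqrt{\log M}.$$

*Proof.* In the trigonometric case, a constant function $w$ suits, by Lemma 2(i).

In the other two cases, the operator $U_t$ defined by $U_t\varphi_k=e^{-kt}\varphi_k$ has a positive kernel for $t>0$, by the formulas of Mehler and Hille–Hardy (Szegő, 1975). Hence
$$G=\Gamma(s/2)^{-1}\int_0^\infty t^{s/2-1}e^{-t}U_t\,dt$$
preserves positivity. It maps $\varphi_k$ to $\lambda_k^{-1/2}\varphi_k$, so that $|Gv|_s=\|v\|_2$.

Write $u_i=Gv_i$, and set $\sigma=(\sum_iv_i^2)^{1/2}$ and $w=G\sigma$. Then $|w|_s\le1$. For a unit vector $e$, we have $\pm\sum_ie_iv_i\le\sigma$, and therefore $|u_e|\le w$. This proves the first claim.

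Each $u_i$ is the product of $\varphi_0$ by a polynomial of degree less than $M$. Divide these polynomials by their greatest common divisor, and normalize the resulting vector. We obtain a smooth curve $a(y)$ on the unit sphere, such that $|u_\theta(y)|\le w(y)|W(y)|$ with $W(y)=\langle\theta,a(y)\rangle$.

Almost surely, $W$ has fewer than $M$ zeros. By Crofton's formula, the length of the curve is a numerical multiple of the expected number of zeros (Edelman and Kostlan, 1995). Thus $\int|a'|\le CM$. The variables $W(y)$ and $W'(y)$ are independent centred Gaussians, with variances $1$ and $|a'(y)|^2$. Consequently,
$$\mathbb E\sup_ye^{W(y)^2/4}\le\mathbb Ee^{W(0)^2/4}+\frac12\int\mathbb E\big[|WW'|e^{W^2/4}\big]dy\le CM .$$
We conclude by Jensen's inequality. □

#### 6.7.3. Duality

**Lemma 4.** *Let $N\ge1$ and $M=\lceil(2N)^{3/(s-1)}\rceil$. There are a density $g\ge g_0/2$ with $|g|_s\le L/2$, and linearly independent functions $u_1,\dots,u_d\in S_M$ of integral zero, such that*
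$$\sum_i|u_i|_s^2\le1,\qquad\Big(\sum_iu_i^2\Big)^{1/2}\le Cg,\qquad N\mathcal I\preceq\mathrm{Id},\qquad\sum_i\|u_i\|_2^2\ge c\big(\rho(N)+1/N\big).$$
*Here $\mathcal I=(\int\zeta_i\zeta_j\,dKg)_{i,j}$ and $\zeta_i=dKu_i/dKg$.*

*Proof.* Choose $c_1\in(0,1)$, depending only on the basis and on $s$, such that $c_1\int w\le1/4$ for the majorants of Lemma 3.

Let $E=\{u\in S_M:\int u=0\}$. Let $\mathcal S$ be the compact convex set of tensors $\Sigma=\sum_iu_i\otimes u_i$ with $u_i\in E$ and $\sum_i|u_i|_s^2\le1$. For an $S_M$-valued function $V$ such that $\sup_z\|V(z)\|_2\le N/c_1$, set
$$\Phi(V;\Sigma,g)=\sum_i\Big\|u_i-\int V\,dKu_i\Big\|_2^2+\frac1N\int\|V\|_2^2\,dKg .$$
This function is convex in $V$. It is affine and continuous in $(\Sigma,g)\in\mathcal S\times\mathcal G$. By Lemma 5, there is a pair $(\Sigma,g_1)$ such that
$$\phi:=\inf_V\max_{\mathcal S\times\mathcal G}\Phi(V;\cdot)=\inf_V\Phi(V;\Sigma,g_1).$$

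We first show that
$$\rho(N)\le C(\phi+1/N). \tag{9}$$
Given $V$, we use $V+g_0-\int V\,dKg_0$ in (5). Its bias at $g\in\mathcal G$ is $u-\int V\,dKu$, where $u=g-g_0$. The function $\tilde u=P_Mu-g_0\int P_Mu$ belongs to $E$, and $|\tilde u|_s\le C$. By Lemma 2, the remainder $u-\tilde u$ contributes at most $CNM^{(1-s)/2}\le C/\sqrt N$ to the bias. Hence both terms in (5) are at most $C(\max\Phi(V;\cdot)+1/N)$, which gives (9).

Suppose that $\phi\ge1/N$. Write $\Sigma=\sum_iu_i\otimes u_i$ with linearly independent $u_i$. Let $w$ be their majorant, and set
$$g=\tfrac14g_1+c_1w+\Big(\tfrac34-c_1\int w\Big)g_0 .$$
This is a density, $g\ge g_0/2$, and $|g|_s\le L/4+C\le L/2$ if $L_0$ is large enough. Since $|u_e|\le g/c_1$ for all unit vectors $e$, we can choose versions of the $\zeta_i$ with $\sum_i\zeta_i^2\le c_1^{-2}$.

An orthogonal transformation of $(u_1,\dots,u_d)$ changes neither $\Sigma$ nor $\sum_iu_i^2$. We may thus assume that $\mathcal I$ is diagonal, with entries $\mathcal I_i$. The function
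$$V=\sum_i\frac{N}{1+N\mathcal I_i}\,\zeta_i\,u_i$$
is bounded by $N/c_1$, by the Cauchy–Schwarz inequality. As $Kg_1\le4Kg$,
$$\phi\le\Phi(V;\Sigma,g_1)\le\sum_i\|u_i\|_2^2\,\frac{1+4N\mathcal I_i}{(1+N\mathcal I_i)^2}\le4\sum_i\frac{\|u_i\|_2^2}{1+N\mathcal I_i}.$$
By (9), the functions $u_i/\sqrt{1+N\mathcal I_i}$ have all the required properties.

If $\phi<1/N$, then $\rho(N)\le C/N$. We make the same construction with $g_1=g_0$ and a single fixed $u_1\in S_2$, of integral zero and with $|u_1|_s=1$. Then $\mathcal I_1\le c_1^{-2}$, so $\|u_1\|_2^2/(1+N\mathcal I_1)\ge c/N$. □

#### 6.7.4. Lower bound

Let $m$ be the smallest integer in $\{1,\dots,n\}$ such that $\rho(n/m)+m/n\ge m^{-2\beta}$. Then $r_n\le Cm^{-2\beta}$. This follows from minimality if $m\ge2$, and from $\rho\le L^2$ if $m=1$.

Apply Lemma 4 with $N=n/m$. Multiplying the $u_i$ by a common factor at most 1, we may assume that $\tau^2:=\sum_i\|u_i\|_2^2=cm^{-2\beta}$. Consider the norm
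$$Q(\theta)=|u_\theta|_s+\|u_\theta\|_2/\tau+\sup_y|u_\theta(y)|/g(y).$$
It satisfies $Q(\theta)\le C|\theta|$. For a standard Gaussian $\theta$, we have $\mathbb EQ(\theta)\le\kappa/2$, with $\kappa\ge1$ as follows.

- In the trigonometric case $\kappa=C$, by Lemma 2(i) and $g\ge1/2$.
- In the other cases $\kappa=C\sqrt{\log n}$. Indeed, the last part of the proof of Lemma 3 applies to any majorant of $(\sum_iu_i^2)^{1/2}$, in particular to $Cg$.

Let $\phi_d$ be the standard Gaussian density, and set $\chi=\min\{1,(2-Q/\kappa)_+\}$. Let $\nu$ be the density proportional to $\chi^2\phi_d$. It is supported by $\{Q\le2\kappa\}$, and $\int\chi^2\phi_d\ge1/2$ by Markov's inequality. For every unit vector $e$,
$$\int\frac{(\partial_e\nu)^2}{\nu}\le2\int\big(2\partial_e\chi-\langle e,\theta\rangle\chi\big)^2\phi_d\le C. \tag{10}$$

In the interval of Assumption **A3**, place $m$ rescaled copies $\psi_1,\dots,\psi_m$ of a smooth bump with values in $[0,1]$, with disjoint supports of length proportional to $1/m$. Then $b_l:=\mathbb E\psi_l^2(X)\ge c/m$. Draw $\theta^{(1)},\dots,\theta^{(m)}$ independently from $\nu$, and set
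$$\pi_\theta(x,y)=g(y)+\frac{c_2}{\kappa}\sum_{l=1}^m\psi_l(x)\,u_{\theta^{(l)}}(y).$$
For $c_2$ small enough, $\pi_\theta\ge g/2$ and $|\pi_\theta(x,\cdot)|_s\le L$. The Hölder constant in $x$ is at most $Cc_2m^\beta\tau\le L$. Hence $\pi_\theta\in\mathcal F$.

The Fisher information matrix of the sample for $\theta^{(l)}$ is at most $2(c_2/\kappa)^2nb_l\,\mathcal I\preceq mb_l\,\mathrm{Id}$. By (10), Lemma 6 and $mb_l\ge c$, every estimator satisfies
$$\mathbb E\langle e,\hat\theta^{(l)}-\theta^{(l)}\rangle^2\ge c/(mb_l)\qquad\text{for every unit vector }e.$$

Projecting $\hat\pi$ on the affine space $g+\operatorname{span}(\psi_l\otimes u_i)$ does not increase its loss. We may therefore assume that $\hat\pi=\pi_{\hat\theta}$. Applying the last inequality along the eigenvectors of the Gram matrix of the $u_i$, whose trace is $\tau^2$, we get
$$\mathbb E\|\hat\pi-\pi_\theta\|^2=\frac{c_2^2}{\kappa^2}\sum_{l=1}^mb_l\,\mathbb E\|u_{\hat\theta^{(l)}-\theta^{(l)}}\|_2^2\ge\frac{c\,\tau^2}{\kappa^2}\ge\frac{c\,r_n}{\kappa^2}.\qquad\square$$

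## Appendix

**Lemma 5 (Minimax theorem; Ky Fan, 1953).** *Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be a convex set. If a real function $F(x,y)$ is convex and lower semicontinuous in $x$ and concave in $y$, then $\min_x\sup_yF=\sup_y\min_xF$.*

**Lemma 6 (van Trees inequality; Gill and Levit, 1995).** *Let $\theta$ have a compactly supported Lipschitz density $\nu$. Assume that the likelihood is smooth in $\theta$, with a bounded score on the support of $\nu$. Let $e$ be a unit vector, and let the Fisher information in direction $e$ be at most $I_0$. Then every estimator satisfies*
$$\mathbb E\langle e,\hat\theta-\theta\rangle^2\ge\Big(I_0+\int(\partial_e\nu)^2/\nu\Big)^{-1}.$$

**Lemma 7 (Carl and Stephani, 1990, Section 1.3).** *An ellipsoid of $\ell^2$ with semi-axes $\sigma_1\ge\sigma_2\ge\dots$ satisfies $e_k\le6\sup_{m\ge1}2^{-(k-1)/m}(\sigma_1\cdots\sigma_m)^{1/m}$.*
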